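\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hf}{\mathcal{H}_{\mathrm{fin}}}

\title{Proximal Causal Inference for Modified Treatment Policies\\
without a Valid Negative Control Treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal methods recover the mean outcome under a modified treatment policy from two proxies of an unmeasured confounder. The identification theorem of Olivas-Martinez, Gilbert and Rotnitzky requires one proxy, the negative control treatment, to be unrelated to the outcome and to the other proxy once the exposure and the confounders are fixed. We show that a continuous exposure allows these two exclusion restrictions to be relaxed. For a confounder of any dimension, and a generic smooth law of the exposure, this proxy and the confounders, the policy mean remains identified when the outcome bridge function contains an additional direct effect of any finite, unknown rank in the dose. No treatment bridge function is needed. If the whole bridge function has finite rank, both restrictions can be removed, and an explicit condition on the observed law suffices. For a proxy with $J$ levels, rank $J-1$ can be accommodated and rank $J$ cannot. We also derive weighting and robust representations and an asymptotically normal cross-fitted estimator, whose rate conditions we verify for categorical proxies.
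\end{abstract}

\section{Introduction}

A common question in vaccine studies is how much disease would be prevented if each participant's antibody response were somewhat higher than it actually was. An intervention of this kind, in which the assigned dose is a function of the natural dose, is a modified treatment policy (MTP) \citep{diaz2012,haneuse2013}. Antibody responses are not randomized, and traits that govern both the response and the risk of disease usually go unrecorded.

Proximal causal inference handles such an unmeasured confounder $U$ with two proxies, a negative control treatment $Z$ and a negative control outcome $W$ \citep{miao2018,kallus2021,cui2024}. \citet{ogr2025}, hereafter OGR, brought this approach to MTPs. Write $A$ for the exposure, $Y$ for the outcome and $L$ for the measured covariates. Their Theorem~2 identifies the MTP mean when an outcome bridge function and a treatment bridge function exist and
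\begin{equation}\label{excl}
\text{(a)}\ \ Z\perp Y\mid A,L,U,\qquad
\text{(b)}\ \ Z\perp W\mid L,U,\qquad
\text{(c)}\ \ A\perp W\mid L,Z,U.
\end{equation}
\citet{bai2026} have since extended the theorem to non-invertible and randomized policies and to mediation, retaining all of \eqref{excl}.

Restrictions (a) and (b), which make $Z$ a negative control, are often the hardest to defend. The work closest to ours is that of \citet{yu2025}. For a binary treatment, they allow some of several candidate proxies $Z$ to be invalid. At least one must be valid, and the invalid ones enter the bridge function through an additive term that interacts with neither $A$ nor $W$. Methods that use a single proxy instead make assumptions about the mechanism generating it \citep{kuroki2014,park2024,vollmer2026}.

In this paper we identify the MTP mean with no valid negative control treatment, and with a confounder that may be continuous and multivariate. We add to the unrestricted bridge function $h^\circ(a,l,w)$ of OGR a direct effect $\sum_j b_j(a,l)c_j(l,z,w)$. The factors are unknown, need not be smooth, and are finite but unknown in number. Our main result, Theorem~\ref{thm:id}, has three parts.
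\begin{enumerate}
\item[i)] For a generic smooth law of $(A,L,Z,U)$, the outcome regression formula of OGR holds over this larger class, without (a) and without a treatment bridge function.
\item[ii)] If the whole bridge function is a finite sum of such products, (b) can be dropped too. Genericity can then be replaced by an explicit condition on the observed law.
\item[iii)] A version of ii) holds when $Z$ has $J$ levels and there are at most $J-1$ unknown dose factors. This bound is sharp.
\end{enumerate}
The exclusion restrictions are traded for interaction between $Z$ and $U$ in the exposure mechanism. There are exceptional laws at which the theorem of OGR applies and ours does not, and Theorem~\ref{thm:neg} shows that exceptions are unavoidable.

Several ideas come from elsewhere. For instrumental variables, heterogeneity or nonlinearity of the exposure mechanism is a known substitute for exclusion \citep{lewbel2012,genius2021,chencui2026}. Genericity of completeness conditions was studied by \citet{andrews2017}. Our elimination of the unknown dose factors by determinants extends the cross-relation device of blind channel identification \citep{xu1995}, and the count in iii) resembles the one for identifying a subspace from projections \citep{pimentel2015}.

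Section~\ref{sec:mot} describes a setting in which (a) and (b) are in doubt. Section~\ref{sec:id} gives the identification results and their limits. Section~\ref{sec:est} treats estimation, and Section~\ref{sec:disc} lists what remains open. All proofs are in the appendices.

\section{Motivating Example}\label{sec:mot}

In their analysis of the ENSEMBLE trial, OGR take $A$ to be a neutralizing antibody titer, $Y$ a later COVID-19 diagnosis, $Z$ a binding antibody concentration, and $W$ a measure of respiratory symptoms with negative SARS-CoV-2 tests. Restriction (c) says that neutralization of this virus does not change the risk of unrelated infections, which is supported by the specificity of the antibodies.

Restriction (a) asks for more: binding antibodies must protect through neutralization alone. Antibodies can also recruit other immune mechanisms, so a direct effect is hard to rule out, and its size may depend on the titer and on the participant's immune capacity. Restriction (b) can fail if a factor outside $(L,U)$ influences both $Z$ and $W$. We do not reanalyze the trial. We ask whether an effect of this kind can be learned when $Z$ is treated as an ordinary confounder.

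\section{Target of Inference and Identification}\label{sec:id}

The data are $n$ independent copies of $O=(L,Z,W,A,Y)$, where $A$ and $Y$ are real. Let $Y(a)$ be the outcome under dose $a$. For a given policy $q$, the target is
\[
\psi_0=\E[Y\{q(A,L)\}].
\]
All variables take values in Euclidean spaces, all functions are Borel, and $Y$ and $Y\{q(A,L)\}$ are integrable. Put $m(a,l,z,u)=\E(Y\mid A=a,L=l,Z=z,U=u)$. For any function $f$, let $f^q$ be the result of replacing its argument $a$ by $q(a,l)$. A function written without arguments inside an expectation is evaluated at the corresponding random variables.

Our conditions are imposed within almost every stratum $L=l$, and we usually omit $l$. All objects in this section, including the number of terms in a sum, may depend measurably on $l$. Functions of $a$ that agree Lebesgue almost everywhere (a.e.) are regarded as equal.

\subsection{Proximal Identifying Assumptions}

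\begin{assumption}[Consistency]\label{a:cons} $Y=Y(A)$.
\end{assumption}

\begin{assumption}[Latent exchangeability]\label{a:exch}
For almost every $(a,z,u)$, with $a'=q(a)$,
\[
\E\{Y(a')\mid A=a,Z=z,U=u\}=\E\{Y(a')\mid A=a',Z=z,U=u\}.
\]
\end{assumption}

\begin{assumption}[Common support]\label{a:supp}
There is an interval $\mc A$ such that $A$ has a conditional density $p(a\mid z,u)$ that is positive on $\mc A$ and zero elsewhere.
\end{assumption}

\begin{assumption}[Negative control outcome]\label{a:nco} $A\perp W\mid L,Z,U$.
\end{assumption}

\begin{assumption}[Non-singular policy]\label{a:pol}
The policy maps $\mc A$ into itself, and inverse images of Lebesgue null sets are null.
\end{assumption}

Assumptions~\ref{a:exch} and~\ref{a:supp} differ from those of OGR in conditioning on $Z$, as is natural once $Z$ may be a confounder. We use Assumptions~\ref{a:cons} and~\ref{a:exch} only through the equality $\psi_0=\E(m^q)$. Assumption~\ref{a:nco} is (c) alone. Assumption~\ref{a:pol} replaces monotonicity of the policy by absolute continuity, as in \citet{bai2026}.

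Consider functions $h(a,l,z,w)$ such that $h$ and $h^q$ are integrable. We call $h$ a \emph{latent outcome bridge function} or an \emph{observed outcome bridge function} if, respectively,
\begin{equation}\label{bridge}
\E(Y-h\mid A,L,Z,U)=0\qquad\text{or}\qquad \E(Y-h\mid A,L,Z)=0 .
\end{equation}
The first step is the usual one \citep{miao2018,kallus2021}, with $Z$ placed among the covariates.

\begin{theorem}\label{thm:lat}
Under Assumptions~\ref{a:cons}--\ref{a:pol}, a latent outcome bridge function $h_0$ is also an observed one, and $\psi_0=\E(h_0^q)$.
\end{theorem}

The difficulty is that the observed equation now has wrong solutions. For instance, $\E(Y\mid A=a,Z=z)$ solves it and returns the confounded answer. Some restriction on the way $z$ enters is therefore needed. Let $\mc H$ be the class of functions
\begin{equation}\label{class}
h(a,z,w)=h^\circ(a,w)+c_0(z,w)+\sum_{j=1}^r b_j(a)c_j(z,w),
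\end{equation}
where $r<\infty$ is arbitrary and $h^\circ$, $b_j$ and $c_j$ are square integrable within the stratum. OGR allow only the first term. Write
\[
b=(b_1,\dots,b_r)^\top,\quad c=(c_1,\dots,c_r)^\top,\quad b_0=1,\quad \bar b=(b_0,\dots,b_r)^\top,
\]
and put $\rho_j(a,z)=\E(c_j\mid A=a,Z=z)$ and $\rho=(\rho_1,\dots,\rho_r)^\top$.

Let $\Hf$ be the subclass with $h^\circ=0$. We say that its members have finite rank, and we call $r$ the rank of the representation. When $Z$ has levels $1,\dots,J$, let $\mc H_J$ consist of the members of $\Hf$ having a representation in which $r\le J-1$ and, for each $z$, the functions $\rho_1(\cdot,z),\dots,\rho_r(\cdot,z)$ are linearly independent.

\begin{example}[A continuous confounder]
Suppose the variables are real and bounded, $\E(W\mid Z,U)=U+\tau(Z)$, and $m=\lambda_0(a)+\lambda_1(a)u+\mu(z)+azu$, with $\tau,\lambda_0,\lambda_1,\mu$ unknown and bounded. In general both (a) and (b) fail. The function
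\[
h_0=\lambda_0(a)+\mu(z)+\{\lambda_1(a)+az\}\{w-\tau(z)\}
\]
is a latent outcome bridge function in $\Hf$.
\end{example}

\begin{example}[Latent classes]\label{ex:classes}
Suppose $U$ has $K$ levels, and that bounded functions $\chi_u(z,w)$ satisfy $\E(\chi_u\mid Z,U)=I\{U=u\}$. Let
\[
m(a,z,u)=\mu(z,u)+\sigma(z,u)\lambda(a,u),
\]
with all three functions bounded and $\sigma$ nowhere zero. Thus $Z$ may shift and rescale the dose-response curve of each class. Then $h_0=\sum_u m(a,z,u)\chi_u(z,w)$ belongs to $\Hf$. Expand $\lambda(a,u)=\sum_{j=0}^r b_j(a)\gamma_j(u)$, where $\bar b$ is a basis of the span of $1$ and the $K$ curves. Then $r\le K$, the vectors $\gamma_1,\dots,\gamma_r$ are linearly independent, and $\rho_j=\sum_u\sigma(z,u)\gamma_j(u)P(U=u\mid a,z)$ for $j\ge1$. Hence $h_0\in\mc H_J$ if $J\ge K+1$, every class occurs at every level $z$, and the $K$ densities $p(\cdot\mid z,u)$ are linearly independent for each $z$.
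\end{example}

We next specify how relevant $Z$ must be. Let $\mc R_z$ be the linear space of functions $a\mapsto\E\{f(W)\mid A=a,Z=z\}$, with $f$ square integrable given $Z=z$. It is determined by the observed law and contains the constants. By Assumption~\ref{a:nco}, its members vary with $a$ only through confounding.

\begin{definition}
Nonzero linear spaces $\mc S_1,\dots,\mc S_s$ of functions on $\mc A$ are \emph{product independent} if, whenever $f_{i1},\dots,f_{ik_i}$ are linearly independent in $\mc S_i$ for each $i$, every nontrivial linear combination of the products $f_{1j_1}\cdots f_{sj_s}$ is nonzero almost everywhere.
\end{definition}

The property passes to nonzero subspaces and to subfamilies, and it is unaffected if each space is multiplied by a positive function. For finite-dimensional spaces it suffices to check one basis of each.

\begin{assumption}[Relevance of a continuous proxy]\label{a:cont}
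For every $s$ and $P_Z^{\otimes s}$-almost every $(z_1,\dots,z_s)$, the spaces $\mc R_{z_1},\dots,\mc R_{z_s}$ are product independent.
\end{assumption}

\begin{assumption}[Relevance of a categorical proxy]\label{a:cat}
(i) The spaces $\mc R_1,\dots,\mc R_J$ are product independent. (ii) For the dose factors of $h_0$, the functions $b_kf_{1j_1}\cdots f_{Jj_J}$, $0\le k\le r$, are linearly independent whenever $f_{z1},\dots,f_{zk_z}$ are linearly independent in $\mc R_z$ for each $z$.
\end{assumption}

Finally, fix the dimensions of $L$, $Z$ and $U$, and an integer $d\ge0$. The vector $L$ may be empty. Let $\mc P$ be the set of strictly positive $C^d$ densities of $(A,L,Z,U)$ on the closed unit cube, with the $C^d$ norm. A subset is \emph{residual} if it contains a countable intersection of dense open sets. Residual sets are dense, by Baire's theorem. One may instead take the positive densities that are holomorphic on the complex polydisc of radius $2$ and continuous on its closure, with the supremum norm there. The proof is the same, so the result does not depend on rough densities.

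We say that $\psi_0$ is \emph{identified over} a class if
\begin{equation}\label{OR}
\psi_0=\E[h\{q(A,L),L,Z,W\}]
\end{equation}
for every observed outcome bridge function $h$ in the class.

\begin{theorem}\label{thm:id}
There is a residual set $\mc G\subset\mc P$ for which the following holds. Suppose Assumptions~\ref{a:cons}--\ref{a:pol} hold and $h_0$ is a latent outcome bridge function.
\begin{enumerate}
\item[i)] If $h_0\in\mc H$, $Z\perp W\mid L,U$, and $(A,L,Z,U)$ has a density in $\mc G$, then $\psi_0$ is identified over $\mc H$.
\item[ii)] If $h_0\in\Hf$, and either $(A,L,Z,U)$ has a density in $\mc G$ or Assumption~\ref{a:cont} holds, then $\psi_0$ is identified over $\Hf$.
\item[iii)] If $Z$ has $J$ levels, $h_0\in\mc H_J$, and the corresponding representation satisfies Assumption~\ref{a:cat}, then $\psi_0$ is identified over $\mc H_J$.
\end{enumerate}
\end{theorem}

This is global identification. Consider any other law that has the same distribution of $O$, satisfies Assumptions~\ref{a:cons}--\ref{a:pol}, and has a latent outcome bridge function in the class. By Theorem~\ref{thm:lat} and \eqref{OR}, it has the same MTP mean. The competing law need not be generic, and its confounder and its rank may differ from the true ones.

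The set $\mc G$ does not depend on the policy or on the mechanisms generating $W$ and $Y$. On $\mc G$, the case $h_0=h^\circ$ of part i) is the outcome regression formula that OGR obtain under their Assumption~6, with the treatment bridge function no longer required. The remaining terms of \eqref{class} are violations of (a). They may interact with the dose and, through $W$, with the confounder.

\subsection{Scope and Sharpness of the Relevance Conditions}

Let $\mc A=(0,1)$. To \emph{tilt} a law by a bounded function $T(a,z,u)$, replace $p(a\mid z,u)$ by the density proportional to $p(a\mid z,u)e^{tT(a,z,u)}$. The law of $(L,Z,U)$ and the conditional law of $(W,Y)$ given $(A,L,Z,U)$ are kept. Tilting changes neither $m$ nor the latent outcome bridge functions. The next result shows that one interaction term, however small, can supply the required relevance.

\begin{theorem}\label{thm:tilt}
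Suppose Assumptions~\ref{a:supp} and~\ref{a:nco} hold with $\mc A=(0,1)$.
\begin{enumerate}
\item[i)] Let $U$ be arbitrary. Suppose that, for each $z$, the functions $p(\cdot\mid z,u)$ extend holomorphically to a common complex neighborhood of $[0,1]$, are bounded there uniformly in $u$, and are positive at $0$. Let $T=\xi(u)a^{\kappa(z)}$, where $\xi$ is real, bounded and one-to-one, $\kappa>0$, and $\kappa(Z)$ has no atoms. Then the tilted law satisfies Assumption~\ref{a:cont} for every $t\ne0$.
\item[ii)] Let $U\in\{1,\dots,K\}$, let the densities be arbitrary, and let $T=au\kappa(z)$. If $\kappa$ is bounded and $\kappa(Z)$ has no atoms, Assumption~\ref{a:cont} holds for almost every $t$. If $Z\in\{1,\dots,J\}$, $\kappa(z)=K^{z-1}$, and $b_0,\dots,b_r$ are linearly independent, then for almost every $t$ Assumption~\ref{a:cat} holds and the $K$ tilted densities at each level are linearly independent.
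\end{enumerate}
\end{theorem}

Part i) covers truncated normal exposure models with a bounded continuous confounder, such as the one OGR simulate. Part ii) shows that $J=K+1$ levels suffice in Example~\ref{ex:classes} for almost every tilt. This is one more level than the usual rank condition requires of a valid negative control treatment \citep{miao2018}.

For the converse results, let $L$ be empty, and let $q$ satisfy Assumption~\ref{a:pol} with $q(a)>a$ on $(0,1)$, as the tapered shift of OGR does. Call a law \emph{simple} if Assumption~\ref{a:supp} holds and:
\begin{itemize}
\item $U$ and $W$ both have $K\ge2$ levels, $W\perp(A,Z)\mid U$, and the matrix of probabilities $p(w\mid u)$ is invertible with positive entries;
\item $Y(a)=I\{\varepsilon\le f(a,Z,U,W)\}$, where $\varepsilon$ is an independent uniform variable and $f$ is bounded away from $0$ and $1$.
\end{itemize}
Simple laws satisfy Assumptions~\ref{a:cons}--\ref{a:pol} and restriction (b).

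\begin{theorem}\label{thm:neg}
\begin{enumerate}
\item[]
\item[i)] Take a simple law with $h_0\in\Hf$ and $P(U=u\mid a,z)\propto v_u(a)k_u(z)$. Suppose these factors are bounded away from $0$ and $\infty$ and $v_2/v_1$ is strictly monotone. Then another simple law, with a latent outcome bridge function in $\Hf$, has the same distribution of $O$ and a different MTP mean.
\item[ii)] For every $J\ge2$ there are two simple laws with $K=J$, the same distribution of $O$, and different MTP means, which satisfy all conditions of Theorem~\ref{thm:id}(iii) except that $r=J$. One of them satisfies all of \eqref{excl}.
\end{enumerate}
\end{theorem}

\begin{example}[A normal exposure model]
Take a simple law with $h_0\in\Hf$, with $Z$ real, bounded and without atoms, and with $P(U=u\mid Z)$ bounded below. Given $(z,u)$, let $A$ be $\mc N(\beta_1z+\beta_2u+tzu,1)$ truncated to $(0,1)$, where $\beta_2\ne0$. Up to a positive factor, $\mc R_z$ is spanned by the functions $e^{(\beta_2+tz)ua}$. If $t\neq0$, their products have distinct exponents for almost every $(z_1,\dots,z_s)$, so Assumption~\ref{a:cont} holds. If $t=0$, Theorem~\ref{thm:neg}(i) applies. Hence $\psi_0$ is identified over $\Hf$ if and only if $t\ne0$.
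\end{example}

\section{Estimation}\label{sec:est}

For estimation, fix $r$ and decide which of the terms $h^\circ$, $c_0$ and $b^\top c$ the model includes. Let $h_0=h^\circ+c_0+b^\top c$ be an observed outcome bridge function in the model with $\E(h_0^q)=\psi_0$. When Theorem~\ref{thm:id} applies, every observed outcome bridge function in the corresponding class has this property.

By Assumptions~\ref{a:supp} and~\ref{a:pol}, the law of $(q(A,L),L,Z,W)$ has a density $\alpha_0$ with respect to that of $(A,L,Z,W)$. We call $g_0(a,l,z)$ an \emph{observed treatment bridge function} if
\begin{align}
\E(g_0-\alpha_0\mid A,L,W)&=0,\label{g1}\\
\E(g_0-\alpha_0\mid L,Z,W)&=0,\label{g2}\\
\E\{(g_0-\alpha_0)b\mid L,Z,W\}=0,\qquad \E\{(g_0-\alpha_0)c\mid A,L\}&=0.\label{g3}
\end{align}
The three lines correspond to the three terms of $h_0$, and a line is omitted when the model omits its term. Equation~\eqref{g1} is the treatment bridge equation of OGR. A side condition analogous to \eqref{g2} appears in \citet{yu2025}.

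Let $\phi(O;h,g)=h^q+g(Y-h)$. For a candidate $\tilde h$ in the model, with factors $\tilde b$ and $\tilde c$, and any $\tilde g(a,l,z)$, define
\[
\mc B(\tilde h,\tilde g)=\E\{(g_0-\tilde g)(\tilde h-h_0)\}+\E\{(\alpha_0-g_0)(\tilde b-b)^\top(\tilde c-c)\}.
\]
We use cross-fitting \citep{chernozhukov2018}. Split the sample into a fixed number of folds $\mc I_k$ of nearly equal sizes $n_k$, compute $\hat h^{(-k)}$ in the model and $\hat g^{(-k)}$ without fold $k$, and set
\[
\hat\psi=\frac1n\sum_k\sum_{i\in\mc I_k}\phi\{O_i;\hat h^{(-k)},\hat g^{(-k)}\}.
\]

\begin{theorem}\label{thm:an}
Suppose Assumptions~\ref{a:cons}--\ref{a:pol} hold, $h_0$ and $g_0$ are as above, and $Y$, $\alpha_0$, $g_0$ and the components of $h_0$ are bounded.
\begin{enumerate}
\item[i)] For candidates with bounded components, $\E\{\phi(O;\tilde h,\tilde g)\}-\psi_0=\mc B(\tilde h,\tilde g)$. Moreover,
\[
\psi_0=\E(Yg_0)=\E\{\phi(O;\tilde h,\tilde g)\},
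\]
where the last equality holds if $\tilde h=h_0$, or if $\tilde g=g_0$ and either $\tilde b=b$ or $\tilde c=c$.
\item[ii)] Suppose the estimated components are bounded by a constant with probability tending to one, and $\|\hat h^{(-k)}-h_0\|_2+\|\hat g^{(-k)}-g_0\|_2=o_p(1)$ for each $k$. Then
\[
\hat\psi-\psi_0=\frac1n\sum_{i=1}^n\{\phi(O_i;h_0,g_0)-\psi_0\}+R_n+o_p(n^{-1/2}),
\]
where $R_n=\sum_k(n_k/n)\,\mc B\{\hat h^{(-k)},\hat g^{(-k)}\}$. If $R_n=o_p(n^{-1/2})$, then $\sqrt n(\hat\psi-\psi_0)$ converges in law to $\mc N(0,\operatorname{var}\phi(O;h_0,g_0))$.
\end{enumerate}
\end{theorem}

When the model contains only $h^\circ$, these are the representations and the expansion in Theorems~2 and~3 of OGR. The unknown direct effect adds one product of errors to the remainder.

\subsection{Estimation of the Bridge Functions}

We now show, for categorical proxies, that $g_0$ exists and the rate condition can be met. Let $L$ be empty, $\mc A=(0,1)$, $Z\in\{1,\dots,J\}$ and $W\in\{1,\dots,K\}$. Suppose the conditions of Theorem~\ref{thm:id}(iii) hold with a known $r\ge1$, and use the model $c_0+b^\top c$.

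The vectors $c_j(1,\cdot)$, $1\le j\le r$, are linearly independent. After ordering the levels of $W$ suitably and applying an invertible affine map to $b$, we may therefore normalize so that
\begin{equation}\label{norm}
c_0(1,w)=0,\qquad c_j(1,w)=I\{j=w\}\qquad(1\le j,w\le r).
\end{equation}
We take such an ordering as given. Let $\theta$ collect the other entries of $(c_0,c)$, with true value $\theta_0$. Let $p(a,z,w)$ and $p^*(a,z,w)$ be the densities of $(A,Z,W)$ and $(q(A),Z,W)$. Define $y(a)$ and $\rho_0^\theta(a)$ as the $J$-vectors with entries $\E(Y\mid a,z)$ and $\E(c_0^\theta\mid a,z)$. Define $D^\theta(a)$ as the $J\times r$ matrix with entries $\E(c_j^\theta\mid a,z)$, and put $D=D^{\theta_0}$.

\begin{assumption}[Regularity]\label{a:reg}
(i) The variable $Y$ and the functions $p$, $1/p$ and $p^*$ are bounded, and $|b|\le B$ for a known $B$. (ii) For each $z$, the $K$ functions $p(w\mid\cdot,z)$ are linearly independent. (iii) The smallest singular value of $D(a)$ is bounded away from zero. (iv) The value $\theta_0$ lies in a known compact set $\Theta$ on which $c_1^\theta(z,\cdot),\dots,c_r^\theta(z,\cdot)$ are linearly independent for each $z$.
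\end{assumption}

Start from estimators of $y$, $p$ and $p^*$. Let $\hat\theta$ minimize over $\Theta$ the plug-in version of
\[
Q(\theta)=\Big\{\int_0^1\min_{|\beta|\le B}\big|y(a)-\rho_0^\theta(a)-D^\theta(a)\beta\big|^2da\Big\}^{1/2},
\]
and let $\hat b(a)$ be an inner minimizer at $\hat\theta$.

For the treatment bridge function, let $X(a)$ be the Jacobian of the affine map $\theta\mapsto\rho_0^\theta(a)+D^\theta(a)b(a)$. Let $\delta$ be the gradient of the affine map $\theta\mapsto\sum_{z,w}\int(c_0^\theta+b^\top c^\theta)p^*da$. Put $\Pi=D(D^\top D)^{-1}D^\top$, $\Gamma=\int X^\top(I-\Pi)X\,da$, and
\begin{equation}\label{gform}
G_1=D(D^\top D)^{-1}\sum_{z,w}c\,p^*,\qquad
G=G_1+(I-\Pi)X\,\Gamma^{-1}\Big(\delta-\int X^\top G_1\,da\Big).
\end{equation}
Let $g_0(a,z)$ be entry $z$ of $G(a)$ divided by $\sum_wp(a,z,w)$, and let $\hat g$ be its plug-in estimator.

\begin{theorem}\label{thm:rates}
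In this setting, under Assumption~\ref{a:reg}, $\Gamma$ is invertible and $g_0$ is a bounded solution of \eqref{g2}--\eqref{g3}. If the estimators of $y$, $p$ and $p^*$ have uniform errors $O_p(\epsilon_n)$ with $\epsilon_n\to0$, then so do $\hat\theta$, $\hat b$ and $\hat g$. Consequently $R_n=O_p(\epsilon_n^2)$, and $\hat\psi$ is asymptotically normal if $\epsilon_n=o(n^{-1/4})$.
\end{theorem}

If $y$ and $p$ are Lipschitz in $a$, histogram estimators attain the standard rate $\epsilon_n=(\log n/n)^{1/3}$. For a tapered shift, $p^*$ is obtained from $p$ by a known change of variables with bounded Jacobian, so it is estimated at the same rate.

\section{Discussion}\label{sec:disc}

The proximal formula for the MTP mean survives a large class of violations of the exclusion restrictions on $Z$. With a continuous exposure, each value of $Z$ provides a family of confounding curves, which $W$ reveals. When these families are product independent, finitely many dose factors shared across values of $Z$ cannot imitate them.

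The results have limits. Identification is pointwise, and we claim no stability uniformly in the rank or near the laws of Theorem~\ref{thm:neg}. Weak interactions should be expected to give imprecise estimates. For the full class $\mc H$, genericity is topological, whereas our explicit conditions concern $\Hf$. We have extended the argument of OGR that starts from a latent outcome bridge function, and not the one that starts from a latent treatment bridge function. Outside the setting of Theorem~\ref{thm:rates}, the existence of $g_0$ and the rate of $R_n$ remain assumptions. Rates for continuous proxies and data-driven choice of $r$ are natural next questions.

\appendix
\section*{Appendices}
\section{Proofs of Main Results}

In the proofs of Theorems~\ref{thm:lat}--\ref{thm:tilt} we argue within a stratum of $L$ and then integrate over strata.

\begin{proof}[Proof of Theorem~\ref{thm:lat}]
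Conditioning the first equation in \eqref{bridge} on $(A,L,Z)$ gives the second. By Assumption~\ref{a:nco},
\[
m(a,z,u)=\int h_0(a,z,w)\,dP(w\mid z,u)
\]
for almost every $(a,z,u)$. By Assumptions~\ref{a:supp} and~\ref{a:pol}, the law of $(q(A),Z,U)$ is absolutely continuous with respect to that of $(A,Z,U)$. The display thus holds almost surely at $(q(A),Z,U)$. By Assumption~\ref{a:nco} again, it then reads $m^q=\E(h_0^q\mid A,Z,U)$. Taking expectations gives $\psi_0=\E(h_0^q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Let $\mc G$ be the set in Lemma~\ref{lem:baire}, and let $h$ be an observed outcome bridge function in the relevant class. By Theorem~\ref{thm:lat},
\begin{equation}\label{diff}
\E(h-h_0\mid A,Z)=0 .
\end{equation}

\underline{Parts i) and ii), with a density in $\mc G$}. Let $\eta(a,z,u)=\int(h-h_0)(a,z,w)\,dP(w\mid z,u)$. By Assumption~\ref{a:nco}, $\eta=\E(h-h_0\mid A,Z,U)$. Integration turns a term $b_j(a)c_j(z,w)$ into a term $b_j(a)\gamma_j(z,u)$. In part i) the law of $W$ given $(z,u)$ is free of $z$, so a term $h^\circ(a,w)$ becomes a function of $(a,u)$. In part ii) there is no such term. The resulting functions are square integrable by Jensen's inequality. This also holds for Lebesgue measure, because the density is bounded below. Hence $\eta$ belongs to the class $\mc M$ of Lemma~\ref{lem:baire}. By \eqref{diff} and that lemma, $\eta=0$. So $h$ is a latent outcome bridge function, and Theorem~\ref{thm:lat} gives \eqref{OR}.

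\underline{Part ii), under Assumption~\ref{a:cont}}. Let $v=(v_1,\dots,v_s)^\top$ be a basis of the span of $1$ and the dose factors of $h$ and $h_0$. For $a$ outside a null set, $h-h_0=v(a)^\top f(z,w)$ with $f$ square integrable. Put $x(a,z)=\E(f\mid A=a,Z=z)$. For almost every $z$, the components of $x(\cdot,z)$ lie in $\mc R_z$, and $v^\top x(\cdot,z)=0$ by \eqref{diff} and Assumption~\ref{a:supp}. Lemma~\ref{lem:cont} gives $x=0$. Since $q(A)$ avoids null sets,
\[
\E(h^q-h_0^q\mid A,Z)=v\{q(A)\}^\top x(A,Z)=0 .
\]

\underline{Part iii)}. Mark the quantities belonging to $h$ with tildes, and let $\nu_z=(\rho_0-\tilde\rho_0,\rho_1,\dots,\rho_r)^\top(\cdot,z)$. Equation~\eqref{diff} says that $\bar b^\top\nu_z=\tilde b^\top\tilde\rho(\cdot,z)$ for every $z$. By Lemma~\ref{lem:cat}, there is a constant matrix $M$ with $\nu_z=M\tilde\rho(\cdot,z)$ and $\tilde b=M^\top\bar b$. Therefore
\[
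\E(h_0^q-h^q\mid A,Z)=\bar b\{q(A)\}^\top\nu_Z(A)-\tilde b\{q(A)\}^\top\tilde\rho(A,Z)=0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tilt}]
Let $p_t(a\mid z)$ be the tilted density of $A$ given $Z=z$. By Assumption~\ref{a:nco}, each member of $\mc R_z$ under the tilted law has the form
\begin{equation}\label{mix}
\frac{1}{p_t(a\mid z)}\int p(a\mid z,u)\,e^{tT(a,z,u)}\,d\mu(u)
\end{equation}
for a finite signed measure $\mu$, which absorbs the normalizing constants.

\underline{Part i)}. Write $\kappa_i=\kappa(z_i)$. Since $\kappa(Z)$ has no atoms, $1,\kappa_1,\dots,\kappa_s$ are linearly independent over the rationals for almost every tuple. Fix such a tuple. Linearly independent functions \eqref{mix} come from linearly independent measures, and the product measures formed from these are again linearly independent. Up to a positive factor, a nontrivial combination of products therefore equals $F(a,a^{\kappa_1},\dots,a^{\kappa_s})$, where
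\[
F(a,x_1,\dots,x_s)=\int\prod_{i=1}^s p(a\mid z_i,u_i)\,e^{t\xi(u_i)x_i}\,d\Lambda(u_1,\dots,u_s)
\]
and $\Lambda$ is a nonzero finite signed measure.

The function $F$ is holomorphic for $a$ near $[0,1]$ and $x\in\mathbb C^s$. Because $t\ne0$, $\xi$ is bounded and one-to-one, and $p(0\mid z,u)>0$, the function $F(0,\cdot)$ is the Laplace transform of a nonzero compactly supported signed measure. So the Taylor series of $F$ at the origin is nonzero. The substitution $x_i=a^{\kappa_i}$ turns distinct monomials into distinct powers of $a$, with finitely many exponents below any bound. The series converges absolutely for small $a$, and its lowest nonzero term dominates as $a\downarrow0$. The combination is thus a nonzero real analytic function on $(0,1)$, and its zeros form a null set.

\underline{Part ii)}. Fix $(z_1,\dots,z_s)$, taken to be $(1,\dots,J)$ in the categorical case. For $\mathbf u\in\{1,\dots,K\}^s$, put
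\[
F_{\mathbf u}(a)=\prod_ip(a\mid z_i,u_i),\qquad \omega_{\mathbf u}=\sum_iu_i\kappa(z_i),
\]
using versions of the densities that are positive on $(0,1)$ for all $(z,u)$. The $N=K^s$ numbers $\omega_{\mathbf u}$ are distinct. This holds for almost every tuple when $\kappa(Z)$ has no atoms, and by uniqueness of base-$K$ expansions in the categorical case.

For distinct points $a_1,\dots,a_N$, consider $\det[F_{\mathbf u}(a_i)e^{t\omega_{\mathbf u}a_i}]_{i,\mathbf u}$. It is a finite sum of exponentials in $t$. By the strict rearrangement inequality, exactly one permutation gives the largest exponent, and its coefficient is nonzero. The determinant thus vanishes for at most countably many $t$. By Fubini's theorem, for almost every $t$ it is nonzero for almost every stratum, tuple and $(a_1,\dots,a_N)$. If a nontrivial combination of the functions $F_{\mathbf u}(a)e^{t\omega_{\mathbf u}a}$ vanished on a set $S$ of positive measure, the determinant would vanish on $S^N$. So no such combination exists. This implies linear independence of the tilted densities at each level and, by \eqref{mix}, product independence. There are only countably many $s$ to consider.

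For Assumption~\ref{a:cat}(ii), it suffices that the functions $b_kF_{\mathbf u}e^{t\omega_{\mathbf u}a}$ be linearly independent. Let $\varpi=(1+\sum_{k,\mathbf u}|b_k|F_{\mathbf u})^{-2}$, and let $H(t)$ be the matrix with blocks
\[
H_{\mathbf u,\mathbf u'}(t)=\int_0^1\varpi\,F_{\mathbf u}F_{\mathbf u'}\,\bar b\,\bar b^\top e^{t(\omega_{\mathbf u}-\omega_{\mathbf u'})a}\,da .
\]
A linear dependence makes $H(t)$ singular. The entries of $H$ are entire in $t$, and its diagonal blocks are constant and positive definite. As $t\to\infty$ along the imaginary axis, the other blocks tend to zero by the Riemann--Lebesgue lemma. So $\det H$ is not identically zero and has at most countably many zeros. Fubini's theorem over strata completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Take a simple law and a bounded function $\eta(a,z,u)$ with $\E(\eta\mid A,Z)=0$. Replace $f$ by
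\[
f+\epsilon\,\eta(a,z,u)\,p(w\mid a,z)/p(w\mid u).
\]
For small $\epsilon\ne0$ the new law is simple. The probability $P(Y=1,W=w\mid a,z)$ changes by $\epsilon\,p(w\mid a,z)\E(\eta\mid a,z)=0$, so the law of $O$ is unchanged. The regression $m$ changes by $\epsilon\eta$, and $\psi_0$ changes by $\epsilon\E(\eta^q)=\epsilon\E(\eta^q-\eta)$. Invertibility of $p(w\mid u)$ provides functions $\chi_u(w)$ as in Example~\ref{ex:classes}. The new law has the latent outcome bridge function $h_0+\epsilon\sum_u\eta(a,z,u)\chi_u(w)$.

\underline{Part i)}. Let $\eta(a,z,1)=v_2(a)/v_1(a)$, $\eta(a,z,2)=-k_1(z)/k_2(z)$, and $\eta(a,z,u)=0$ for $u>2$. Then $\sum_u\eta\,v_uk_u=0$, and the new bridge function is in $\Hf$. By strict monotonicity and $q(a)>a$,
\[
\E(\eta^q-\eta)=\E\Big(I\{U=1\}\Big[\frac{v_2}{v_1}\{q(A)\}-\frac{v_2}{v_1}(A)\Big]\Big)\ne0 .
\]

\underline{Part ii)}. Let $A$ and $U$ be independent and uniform. Since $q(A)>A$, there is a set $S$ with $P\{q(A)\in S\}\ne P(A\in S)$. Put $k(a)=0.6+0.3\,I\{a\in S\}$. Given $(a,u)$, let $Z=u$ with probability $k(a)$, and otherwise let $Z$ be uniform on the other levels. Choose any $p(w\mid u)$ allowed for a simple law, and take $f=m=(1+a^u)/3$. This law satisfies \eqref{excl}. Its bridge function has $r=J$, $c_0=0$, $c_j=\chi_j$ and $b_j=(1+a^j)/3$.

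Tilt it as in Theorem~\ref{thm:tilt}(ii), which preserves \eqref{excl}. Let $P_t(a)$ be the matrix with $(z,u)$ entry $P(U=u\mid a,z)$ under the tilted law. The matrix $P_0(a)$ is symmetric and stochastic, with diagonal entries $k(a)$ and eigenvalues at least $0.2$. Also $P_t\to P_0$ uniformly as $t\to0$. For small $t$, let $\lambda_t(a,\cdot)$ be $P_t(a)^{-1}$ applied to the vector of diagonal entries of $P_t(a)$, and set
\[
\eta(a,z,u)=I\{z=u\}-\lambda_t(a,u).
\]
Then $\eta$ is bounded and $\E(\eta\mid A,Z)=0$. As $t\to0$, $\lambda_t(a,u)\to k(a)$ uniformly, so $\E(\eta^q-\eta)\to\E[k(A)-k\{q(A)\}]\neq0$.

Fix a small $t$ at which $\E(\eta^q-\eta)\ne0$ and the conclusions of Theorem~\ref{thm:tilt}(ii) hold. The perturbed bridge function has the same $c_1,\dots,c_J$, with $c_0=\epsilon\chi_z(w)$ and dose factors $b_j-\epsilon\lambda_t(\cdot,j)$. Under both laws, the functions $\rho_j(\cdot,z)=P(U=j\mid\cdot,z)$ are linearly independent and Assumption~\ref{a:cat}(i) holds. Assumption~\ref{a:cat}(ii) persists for small $\epsilon$, because linear independence of finitely many bounded functions is stable under small uniform changes.
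\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:an}]
\underline{Part i)}. We have $\E(\tilde h^q)=\E(\alpha_0\tilde h)$, $\psi_0=\E(\alpha_0h_0)$ and $\E(\tilde gY)=\E(\tilde gh_0)$. Therefore
\[
\E\{\phi(O;\tilde h,\tilde g)\}-\psi_0=\E\{(g_0-\tilde g)(\tilde h-h_0)\}+\E\{(\alpha_0-g_0)(\tilde h-h_0)\},
\]
which is zero if $\tilde h=h_0$. In general,
\[
\tilde h-h_0=(\tilde h^\circ-h^\circ)+(\tilde c_0-c_0)+b^\top(\tilde c-c)+(\tilde b-b)^\top c+(\tilde b-b)^\top(\tilde c-c).
\]
By \eqref{g1}--\eqref{g3}, the first four terms are orthogonal to $\alpha_0-g_0$. This gives the formula for the bias and the other cases in which it vanishes. The same equations give $\E(Yg_0)=\E(g_0h_0)=\E(\alpha_0h_0)=\psi_0$.

\underline{Part ii)}. Condition on the data outside fold $k$, and let $\Delta_k=\phi\{\cdot\,;\hat h^{(-k)},\hat g^{(-k)}\}-\phi(\cdot\,;h_0,g_0)$. Since $\E\{(f^q)^2\}=\E(\alpha_0f^2)$ for any $f$, boundedness and consistency give $\|\Delta_k\|_2=o_p(1)$. The average of $\Delta_k$ over fold $k$ has conditional mean $\mc B\{\hat h^{(-k)},\hat g^{(-k)}\}$ and conditional variance at most $\|\Delta_k\|_2^2/n_k$. By Chebyshev's inequality it differs from that mean by $o_p(n^{-1/2})$. Summing over folds gives the expansion, and the central limit theorem gives the limit.
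\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
\underline{Invertibility of $\Gamma$}. An increment $v$ of $\theta$ corresponds to an increment $\gamma(z,w)\in\R^{r+1}$ of $(c_0,c)$ with $\gamma(1,w)=0$ for $w\le r$. Entry $z$ of $Xv$ is $\bar b^\top\nu_z$, where $\nu_z=\E(\gamma\mid\cdot,z)$. If $v^\top\Gamma v=0$, then $X(a)v$ lies in the column space of $D(a)$ for almost every $a$. Lemma~\ref{lem:cat} gives $\nu_z=M\rho(\cdot,z)$, so $\gamma=Mc$ by Assumption~\ref{a:reg}(ii). Now \eqref{norm} forces $M=0$, and hence $v=0$.

\underline{The treatment bridge equations}. The function $g_0$ is bounded by Assumption~\ref{a:reg}. From \eqref{gform}, $D^\top G=\sum_{z,w}c\,p^*$ and $\int X^\top G\,da=\delta$. The first identity is the second equation of \eqref{g3}. The other says that $\E\{(g_0-\alpha_0)\bar b^\top\gamma\}=0$ for all increments $\gamma$ as above. By \eqref{norm}, an arbitrary $\gamma(z,w)$ is such an increment plus $Mc$ for some matrix $M$. The term $\bar b^\top Mc$ is orthogonal to $g_0-\alpha_0$ by the first identity. So the equality holds for every $\gamma$, which gives \eqref{g2} and the first equation of \eqref{g3}.

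\underline{Rates}. The function $Q$ is continuous and $Q(\theta_0)=0$. Suppose $Q(\theta)=0$. By Assumption~\ref{a:reg}(ii) and (iv), Lemma~\ref{lem:cat} applies as in the proof of Theorem~\ref{thm:id}(iii) and gives $(c_0-c_0^\theta,c^\top)^\top=Mc^\theta$. By \eqref{norm}, $M$ is a row of zeros above the identity matrix, so $\theta=\theta_0$.

Let $\Pi^\theta$ be the projection on the columns of $D^\theta$. Since $y-\rho_0^\theta-D^\theta b=-X(\theta-\theta_0)$,
\[
Q(\theta)^2\ge\int|(I-\Pi^\theta)X(\theta-\theta_0)|^2da .
\]
By Assumption~\ref{a:reg}(iii), $\Pi^\theta\to\Pi$ uniformly as $\theta\to\theta_0$. As $\Gamma$ is positive definite, $Q(\theta)\ge C^{-1}|\theta-\theta_0|$ near $\theta_0$ for some $C$. By compactness this holds on all of $\Theta$ after enlarging $C$.

The plug-in criterion differs from $Q$ by $O_p(\epsilon_n)$ uniformly on $\Theta$. Hence $Q(\hat\theta)$ and $\hat\theta-\theta_0$ are $O_p(\epsilon_n)$. The fitted residual at $\beta=b(a)$ is then $O_p(\epsilon_n)$ uniformly in $a$, and the one at $\hat b(a)$ is no larger. Subtracting them and using Assumption~\ref{a:reg}(iii) gives $\|\hat b-b\|_\infty=O_p(\epsilon_n)$. Finally, $g_0$ is built from bounded inputs by sums, products, integrals and inverses of uniformly invertible quantities. It is therefore locally Lipschitz in these inputs for the supremum norm, and $\|\hat g-g_0\|_\infty=O_p(\epsilon_n)$. Both terms of $\mc B$ are $O_p(\epsilon_n^2)$, and Theorem~\ref{thm:an} applies.
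\end{proof}

\section{Supporting Lemmas}
\renewcommand{\thelemma}{B.\arabic{lemma}}

We use the following case of the theorem of \citet{rado1942}. Subspaces $V_1,\dots,V_s$ of a finite-dimensional space contain linearly independent vectors $e_i\in V_i$ if and only if
\begin{equation}\label{rado}
\dim\sum_{i\in S}V_i\ge|S|\qquad\text{for every }S\subset\{1,\dots,s\}.
\end{equation}
For a vector-valued function $x$ on $\mc A$, let $V(x)$ be the orthogonal complement of $\{e:e^\top x=0\text{ a.e.}\}$. Then $x(a)\in V(x)$ for almost every $a$. The coordinates of $x$ in any basis of $V(x)$ are linearly independent functions, and each is a linear combination of the components of $x$.

\begin{lemma}\label{lem:det}
Let $\mc S_1,\dots,\mc S_s$ be product independent, and let $x_i$ have components in $\mc S_i$. Suppose the spaces $V_i=V(x_i)$ satisfy \eqref{rado} and lie in a space $V$ of dimension $s$. Then $x_1(a),\dots,x_s(a)$ is a basis of $V$ for almost every $a$.
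\end{lemma}

\begin{proof}
Write $x_i=\sum_jf_{ij}e_{ij}$, where $(e_{ij})_j$ is a basis of $V_i$. For each $i$, the $f_{ij}$ are linearly independent in $\mc S_i$. With determinants taken in $V$,
\[
\det(x_1,\dots,x_s)=\sum_{j_1,\dots,j_s}\det(e_{1j_1},\dots,e_{sj_s})\,f_{1j_1}\cdots f_{sj_s}.
\]
Some coefficient is nonzero by Rado's theorem and multilinearity. By product independence, the sum is nonzero almost everywhere.
\end{proof}

The next lemma underlies parts i) and ii) of Theorem~\ref{thm:id}.

\begin{lemma}\label{lem:cont}
Let $\mu$ be a probability law. Let $\mc S_z$ be spaces such that $\mc S_{z_1},\dots,\mc S_{z_s}$ are product independent for $\mu^{\otimes s}$-almost every tuple. Let $v:\mc A\to\R^s$ have linearly independent components. Suppose $x(a,z)\in\R^s$ is measurable and that, for $\mu$-almost every $z$, the components of $x(\cdot,z)$ lie in $\mc S_z$ and $v^\top x(\cdot,z)=0$. Then $x(\cdot,z)=0$ for $\mu$-almost every $z$.
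\end{lemma}

\begin{proof}
Otherwise the values $z$ that satisfy the hypotheses and have $x(\cdot,z)\ne0$ form a set of positive measure. Its $s$-fold power contains a product independent tuple. Put $x_i=x(\cdot,z_i)$ and $V_S=\sum_{i\in S}V(x_i)$.

Choose a minimal nonempty $S$ with $\dim V_S\le|S|$. One exists because the full index set qualifies. Each nonempty proper subset $S'$ of $S$ has $\dim V_{S'}>|S'|$, and each $V(x_i)$ is nonzero. Hence $\dim V_S=|S|$, and \eqref{rado} holds within $S$. By Lemma~\ref{lem:det}, the vectors $x_i(a)$, $i\in S$, span $V_S$ for almost every $a$. They are all orthogonal to $v(a)$. So $e^\top v=0$ a.e.\ for any fixed nonzero $e\in V_S$, contrary to linear independence.
\end{proof}

The following counterpart for a categorical proxy is used in Theorems~\ref{thm:id} and~\ref{thm:rates}.

\begin{lemma}\label{lem:cat}
Suppose Assumption~\ref{a:cat} holds and $0\le s\le J-1$. For each $z$, let $x_z\in\mc R_z^s$ have linearly independent components, and let $\nu_z=(\nu_{z0},\dots,\nu_{zr})^\top\in\mc R_z^{r+1}$. Suppose that for almost every $a$ there is $\beta(a)\in\R^s$ with
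\[
\bar b(a)^\top\nu_z(a)=\beta(a)^\top x_z(a)\qquad(z=1,\dots,J).
\]
Then there is a constant matrix $M$ such that $\nu_z=Mx_z$ for all $z$ and $\beta=M^\top\bar b$.
\end{lemma}

\begin{proof}
Fix a set $S$ of $s+1$ levels. The square matrix with rows $(x_z^\top,\bar b^\top\nu_z)$, $z\in S$, is singular almost everywhere. By linearity in the last column, $\sum_{k=0}^rb_k\Delta_k=0$, where $\Delta_k$ is the determinant with rows $(x_z^\top,\nu_{zk})$. Each $\Delta_k$ is a combination of products having one factor from each $\mc R_z$, the factor being $1$ for $z\notin S$. Assumption~\ref{a:cat}(ii) therefore gives $\Delta_k=0$ for every $k$.

Fix $k$, and let $V_z=V\{(x_z^\top,\nu_{zk})^\top\}\subset\R^{s+1}$. By Lemma~\ref{lem:det}, some $S'\subset S$ has $\dim\sum_{z\in S'}V_z<|S'|$. Each $V_z$ projects onto $V(x_z)=\R^s$, so it has dimension at least $s$. It follows that $S'=S$ and that the $V_z$, $z\in S$, all equal one space of dimension $s$. This space is the graph of a linear form on $\R^s$. Taking that form as row $k$ of $M$ gives $\nu_z=Mx_z$ for $z\in S$.

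Consequently $(\beta-M^\top\bar b)^\top x_z=0$ for $z\in S$. By Lemma~\ref{lem:det}, any $s$ of the vectors $x_z(a)$ form a basis of $\R^s$ almost everywhere, so $\beta=M^\top\bar b$. The components of $\bar b$ are linearly independent by Assumption~\ref{a:cat}(ii). This identity thus determines $M$, which is therefore the same for every $S$.
\end{proof}

The last lemma constructs $\mc G$. Here $L^2$ refers to Lebesgue measure on the cube of $(a,z,u)$. Let $\mc M_r$ be the set of functions $\eta^\circ(a,u)+\sum_{j=1}^rb_j(a)\gamma_j(z,u)$ with square integrable components, and let $\mc M=\bigcup_r\mc M_r$.

\begin{lemma}\label{lem:baire}
There is a residual set $\mc G\subset\mc P$ such that, for $p\in\mc G$ and almost every $l$, the only $\eta\in\mc M$ with $\int\eta(a,z,u)p(a,l,z,u)\,du=0$ for almost every $(a,z)$ is $\eta=0$.
\end{lemma}

\begin{proof}
\underline{Weak closedness}. A function $\eta\in L^2$ lies in $\mc M_r$ if and only if $\eta'=\eta-\int\eta\,dz$ has rank at most $r$ as a kernel in $a$ and $(z,u)$. This holds if and only if every determinant $\det[\langle\eta',f_i(a)g_j(z,u)\rangle]_{i,j\le r+1}$, with square integrable $f_i$ and $g_j$, vanishes. These determinants are weakly continuous in $\eta$, so $\mc M_r$ is weakly closed.

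\underline{Closed exceptional sets}. Let $e_1,e_2,\dots$ be orthonormal polynomials in $u$ that span all polynomials. Let $\zeta_1,\zeta_2,\dots$ be an orthonormal basis of $L^2$ whose members have the form $f(a,z)e_k(u)$. For positive integers $r,i,N$, let $\mc C_{r,i,N}$ be the set of continuous $F(a,z,u)$ for which there is an $\eta$ with
\begin{equation}\label{witness}
\eta\in\mc M_r,\qquad\|\eta\|_2\le N,\qquad\langle\eta,\zeta_i\rangle=1,\qquad\int\eta F\,du=0\ \text{ a.e.}
\end{equation}
This set is closed under uniform limits. Indeed, if $F_n\to F$, the corresponding $\eta_n$ converge weakly along a subsequence to some $\eta$. This limit satisfies the first three conditions. It satisfies the fourth because $\langle\eta,\varphi F\rangle=\lim\langle\eta_n,\varphi F_n\rangle=0$ for every square integrable $\varphi(a,z)$.

Write $p_l$ for the section of $p$ at $l$. Let $\mc F_{r,i,N}$ consist of the $p\in\mc P$ for which the closed set $\{l:p_l\in\mc C_{r,i,N}\}$ has measure at least $1/N$. (If $L$ is empty, $l$ ranges over one point of mass one.) Suppose $p_n\to p$ with $p_n\in\mc F_{r,i,N}$. The values $l$ lying in infinitely many of the corresponding sets have measure at least $1/N$, and each has $p_l\in\mc C_{r,i,N}$. So $\mc F_{r,i,N}$ is closed in $\mc P$.

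\underline{Empty interior}. Polynomials are dense in the ambient Banach space. Approximate a given $p\in\mc P$ by a positive polynomial $\sum_{k=1}^K\pi_k(a,l,z)e_k(u)$. Take $K$ at least as large as the index of the factor $e_k$ in $\zeta_i$. By adding small constants, we may assume that no $\pi_k$ is the zero polynomial. Let $\kappa(z)$ be the first coordinate of $z$. For small $t>0$, the density
\[
\tilde p\ \propto\ \sum_{k=1}^K\pi_k(a,l,z)\,e^{tk\kappa(z)a}\,e_k(u)
\]
belongs to $\mc P$, and such densities come arbitrarily close to $p$.

For almost every $l$ and then almost every $z$, all the $\pi_k(\cdot,l,z)$ are nonzero polynomials. Fix such an $l$, and let $\mc S_z$ be the span of $F_k(a,z)=\pi_k(a,l,z)e^{tk\kappa(z)a}$, $k\le K$. For every $s$ and almost every $(z_1,\dots,z_s)$, the $K^s$ sums $\sum_jk_j\kappa(z_j)$ are distinct. Nonzero polynomials multiplied by exponentials with distinct exponents are linearly independent, and they are analytic. So the $F_k(\cdot,z)$ form a basis of $\mc S_z$ for almost every $z$, and almost every tuple of these spaces is product independent.

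Suppose $\eta$ satisfies \eqref{witness} with $F=\tilde p_l$, and let $\eta_k=\int\eta e_k\,du$. For $k\le K$, all the functions $\eta_k(\cdot,z)$ lie in a single finite-dimensional space, spanned by $1$, the $b_j$, and the $K$ functions $\int\eta^\circ e_k\,du$. With $v$ a basis of this space, write $\eta_k(a,z)=v(a)^\top\tau_k(z)$. The last condition in \eqref{witness} becomes
\[
v(a)^\top\sum_{k\le K}\tau_k(z)F_k(a,z)=0 .
\]
By Lemma~\ref{lem:cont}, the sum vanishes almost everywhere. Hence $\tau_k=0$, and so $\eta_k=0$, for all $k\le K$. This gives $\langle\eta,\zeta_i\rangle=0$, a contradiction. Thus $\tilde p\notin\mc F_{r,i,N}$, and $\mc F_{r,i,N}$ has empty interior.

\underline{Conclusion}. Let $\mc G$ be the complement of $\bigcup_{r,i,N}\mc F_{r,i,N}$, which is residual. For $p\in\mc G$, the sets $\{l:p_l\in\mc C_{r,i,N}\}$ increase with $N$ and have measure below $1/N$, so they are all null. Take $l$ outside their union. If a nonzero $\eta\in\mc M$ had $\int\eta p_l\,du=0$, then $\langle\eta,\zeta_i\rangle\ne0$ for some $i$, and a multiple of $\eta$ would satisfy \eqref{witness} with $F=p_l$ for some $r$ and $N$. This is impossible.
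\end{proof}

\end{document}
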